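# A Sharp Threshold for the Loss Rank Criterion on the Lasso Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loss rank (LR) criterion chooses among the subsets produced by a regularization procedure. Tran (2010) proved that it is consistent for a fixed number $d$ of covariates, and suggested that it remains so when $d$ is much larger than the sample size $n$. We extend the theorem to growing $d$ and general designs, with no bound on the size of the candidates. For the Lasso with a standard Gaussian design and any errors of finite variance, we then find the exact threshold for consistency. For coefficients of constant size and $d\ge n$ polynomial in $n$, the criterion succeeds when the number of true covariates lies between $n/(4\log n)$ and $n/(2\log d)$, and fails outside this window. The proof also gives the minimal penalty for BIC-type criteria on the refitted Lasso path. This penalty can be far below the $2\log d$ per covariate required by existing theory.

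**Keywords.** Model selection, lasso, loss rank principle, minimal penalty, phase transition

## 1 Introduction

A common way to select variables in a large regression is to let a regularization procedure propose a short list of subsets, and then to compare their least squares fits. Consider the model $y=X\beta+\sigma\epsilon$ with an $n\times d$ design $X$. The true model is $T=\{j:\beta_j\ne0\}$, and $s=|T|$. The Lasso (Tibshirani, 1996) proposes the supports $S_\lambda$ of the minimizers $\hat\beta_\lambda$ of

$$\tfrac12\|y-Xb\|^2+\lambda\|b\|_1,\qquad\lambda>0.$$

Tran (2010) compared such subsets by the loss rank principle of Hutter (2007) and Hutter and Tran (2010). He proved consistency for fixed $d$ and Gaussian errors, assuming that every candidate's relative residual stays away from 0 and 1. Consistency for $d\gg n$ was suggested by simulation and left open.

More is known about BIC-type criteria. Wang et al. (2009) allowed $d$ to diverge more slowly than $n$. Chen and Chen (2008) proved consistency of the extended BIC for polynomial $d$ and fixed $s$. Luo and Chen (2011) allowed $s\log d=o(n)$, with candidates of size $O(s)$. The last two results need a penalty above $2\log d$ per added covariate. Further sufficient conditions are due to Kim et al. (2012), Fan and Tang (2013), Wang et al. (2013) and Zhang et al. (2026). These arguments control all subsets in a list fixed in advance, so they do not show how much penalty is needed once the Lasso has made the list.

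The main contribution of this paper is an exact answer for standard Gaussian designs. Suppose that $\log n/\log d\to\nu$ and $2s\log d/n\to\omega<1$. Then the minimal penalty per covariate is $\kappa^*\log d$, where

$$\kappa^*=\max_{(1-\nu)_+\le x\le1}f(x),\qquad f(x)=2x(1-\omega x).\tag{1}$$

The LR criterion charges about $\log g$ per covariate, where $g=n\|\beta\|^2/(s\sigma^2)$. We prove that its probability of selecting $T$ tends to 1 if $\lim\log g/\log d>\kappa^*$, and to 0 if the reverse inequality holds. For exhaustive search the threshold is 2. Since $\kappa^*<2$ whenever $\omega>0$, preselection by the Lasso can turn an inconsistent criterion into a consistent one.

We build on several earlier ideas. The boundary $\omega=1$ for support recovery, and the comparison with the Lasso restricted to $T$, are due to Wainwright (2009). Su et al. (2017) and Su (2018) explained that shrinkage bias acts as extra noise that draws false covariates into the path. Here that effect helps, because a covariate drawn in by bias improves the refitted model less than one drawn in by the errors. We also use the description of the Lasso residual as a projection onto a polytope (see Tibshirani, 2013). Sepehri and Harris (2015) used it to count the supports that the Lasso can reach.

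Section 2 recalls the loss rank. Section 3 states the results, Section 4 evaluates the threshold in two examples, and Section 5 concludes. The longer proofs are in the appendix.

## 2 The loss rank principle

The principle scores a model by the volume of the set of responses that it fits at least as well as the observed one. Let $X_S$ have full column rank $k=|S|\le n$, and let $P_S$ be the projection onto its span. With $A_\alpha=(1+\alpha)I-P_S$, the regularized logarithmic volume is, up to a constant,

$$\mathrm{LR}_S=\inf_{\alpha>0}\Big\{\frac n2\log(y^\top A_\alpha y)-\frac12\log\det A_\alpha\Big\}.$$

Write $R_S=\|(I-P_S)y\|^2$ and $\rho_S=R_S/\|y\|^2$. Substituting $a=1/\alpha$ gives $\mathrm{LR}_S=\frac n2\log\|y\|^2-\frac12J_S$, where $J_S=J(k,\rho_S)$ and

$$J(k,\rho)=\sup_{a>0}\{(n-k)\log(1+a)-n\log(1+a\rho)\}.\tag{2}$$

The function $J$ is nonincreasing in both arguments. It vanishes when $\rho\ge1-k/n$, in particular for empty and saturated models. Otherwise the supremum is attained at $1+a=(n-k)(1-\rho)/(k\rho)$, which gives Tran's formula

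$$J(k,\rho)=k\log\frac{k}{n(1-\rho)}+(n-k)\log\frac{n-k}{n\rho}.\tag{3}$$

Expression (2) is also twice the log Bayes factor of the local empirical Bayes $g$-prior (Liang et al., 2008).

## 3 The LR criterion

### 3.1 Comparison with the true model

The LR criterion selects a candidate $\hat S$ of smallest loss rank among those of full column rank. For a subset $S$ we always write

$$k=|S|,\qquad m=|S\setminus T|,\qquad r=|T\setminus S|.$$

Define the $F$-statistic of the true model and, for $k<n$, the gain of $S$ by

$$\hat g=\frac{(n-s)(1-\rho_T)}{s\rho_T},\qquad G_S=(n-k)\log_+\frac{R_T}{R_S}.$$

**Lemma 1.** *Let $1\le s<n$ and $1<\hat g<\infty$. Then $J_T>0$, and for $k\ge1$ and $0<\rho<1-k/n$,*

$$J(k,\rho)-J_T=(n-k)\log\frac{(n-k)\rho_T}{(n-s)\rho}+k\log\frac{k(1-\rho_T)}{s(1-\rho)}-(k-s)\log\hat g.\tag{4}$$

*(a) If $s<k<n$ and $G_S<(k-s)\log\{s\hat g/(ek)\}$, then $J_S<J_T$.*

*(b) With $a=\hat g-1$, every $S$ satisfies*

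$$J_S-J_T\ge\frac{a\rho_T}{1+a\rho_T}\,n\Big(1-\frac{R_S}{R_T}\Big)-m\log\hat g.$$

*Proof.* The inequality $\hat g>1$ means $\rho_T<1-s/n$, so $J_T>0$ and (4) follows from (3). For (a), put $\rho=\min(\rho_S,\rho_T)$, so that $J_S\le J(k,\rho)$. Either $J(k,\rho)=0$, or (4) applies and we use $k\log(k/s)\le(k-s)\log(ek/s)$. For (b), insert $a=\hat g-1$, which is optimal for $T$, in (2). Then use $k-s\le m$ and $-\log x\ge1-x$. ∎

### 3.2 Model selection consistency for growing $d$

All parameters may now depend on $n$. In this subsection the design may be fixed or random, and the regularization procedure is arbitrary. We assume the following.

- **(B1)** With probability tending to 1, $T$ is a candidate and $X_T$ has full rank.
- **(B2)** $\epsilon$ is spherically symmetric and independent of $X$, and $\|\epsilon\|^2/n\to1$ in probability.
- **(B3)** $s\ge1$, and $\|X\beta\|^2/(s\sigma^2g)\to1$ in probability for a deterministic $g\to\infty$. With $\ell=\log(dg)$, we have $s\ell=O(n)$.
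- **(B4)** Let $\Delta_S=\|(I-P_S)X\beta\|^2/\sigma^2$. For each fixed $M$, in probability,
$$\min_{S:\ r\ge1,\ m\le Mr}\ \frac{n}{r\ell}\log\Big(1+\frac{\Delta_S}{n}\Big)\to\infty.$$

**Comments.** (B4) is an identifiability condition of the kind used by Chen and Chen (2008). Suppose that $d$, $\sigma$ and $\beta\ne0$ are fixed, the errors are Gaussian, and $X^\top X/n$ has a positive definite limit. Then (B2)–(B4) hold with $g\asymp n$. The next theorem therefore recovers Tran's, without his assumption on the relative residuals.

**Theorem 2 (Consistency for general designs).** *Under (B1)–(B4), if $\limsup\log d/\log g<1/2$, then $\mathrm P(\hat S=T)\to1$.*

The proof uses union bounds in the manner of Chen and Chen (2008) and Luo and Chen (2011), carried up to size $n$. Theorem 4 shows that the constant $1/2$ cannot be increased in general.

### 3.3 Large $d$ small $n$

The candidates are now all the supports on the Lasso path. Put $L=\log d$, $g=n\|\beta\|^2/(s\sigma^2)$ and $\beta_{\min}=\min_{j\in T}|\beta_j|$.

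- **(C1)** $X$ has independent $N(0,1)$ entries. The vector $\epsilon$ is independent of $X$, and $\|\epsilon\|^2/n\to1$ in probability.
- **(C2)** $1\le s\le d/2$, $L=o(n)$ and $n\beta_{\min}^2/(\sigma^2L)\to\infty$.
- **(C3)** $\log n/L\to\nu$, $2sL/n\to\omega$ and $\log g/L\to\kappa$, with $\nu,\omega,\kappa\in[0,\infty)$.

**Comments.** (C1) covers all i.i.d. errors with mean 0 and variance 1. The case $\nu=0$ covers superpolynomial $d$. We do not assume that the path contains $T$.

The next lemma describes the refitted models along the whole path. Write $m_\lambda=|S_\lambda\setminus T|$ and $x_m=1-\log m/L$. The abbreviation w.h.p. means with probability tending to 1.

**Lemma 3.** *Assume (C1)–(C3) with $\omega<1$, and let $f$ and $\kappa^*$ be as in (1).*

*(a) There is a deterministic $\lambda_0$ such that w.h.p. $S_{\lambda_0}=T$ and $S_\lambda\subseteq T$ for all $\lambda\ge\lambda_0$.*

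*(b) For fixed $M$, uniformly over all $\lambda$ with $1\le m=m_\lambda\le Mn/L$,*

$$\frac{R_T}{R_{T\cup S_\lambda}}=1+\frac{mL}{n}\{f(x_m)+o_{\mathrm P}(1)\}.$$

*(c) For each $\eta>0$ there is an $M$ such that w.h.p. $G_{S_\lambda}\le\eta m_\lambda L$ whenever $m_\lambda>Mn/L$ and $|S_\lambda|<n$.*

*(d) For each $c<\kappa^*$, w.h.p. some $\lambda$ has $m_\lambda\ge1$ and $n(1-R_{S_\lambda}/R_T)\ge c\,m_\lambda L$.*

**Theorem 4 (Sharp threshold for the LR criterion).** *Assume (C1)–(C3).*

*(i) If $\omega<1$, then*

$$\mathrm P(\hat S=T)\to\begin{cases}1&\text{if }\kappa>\kappa^*,\\0&\text{if }\kappa<\kappa^*.\end{cases}$$

*(ii) If $\omega>1$, then w.h.p. $T$ is not on the path, so $\mathrm P(\hat S=T)\to0$.*

*(iii) Suppose instead that the loss rank is minimized over all subsets of size at most $n$. For every $\omega$, the probability of selecting $T$ tends to 1 if $\kappa>2$, and to 0 if $\kappa<2$.*

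Explicitly,

$$\kappa^*=\begin{cases}2(1-\omega)&\text{if }\omega\le1/2,\\ 1/(2\omega)&\text{if }\omega>1/2\text{ and }2\omega(1-\nu)\le1,\\ 2(1-\nu)\{1-\omega(1-\nu)\}&\text{if }2\omega(1-\nu)>1.\end{cases}$$

In the first case the threshold is set by the first false covariate to enter. In the second it is set by models with about $d^{1-1/(2\omega)}$ false covariates, and in the third by models with $n^{1-o(1)}$ of them.

The idea of the proof is as follows. When $m$ false covariates are active, their squared standardized correlations with the Lasso residual are about $2x_mL$. A fraction $\omega x_m$ of the squared length of that residual is shrinkage bias, which refitting removes. This leaves a gain of $f(x_m)L$ per covariate.

**Corollary 5 (Coefficients of constant size).** *Assume (C1), $s\ge1$, $d\ge n$ and $\log d/\log n\to\gamma<\infty$. Let the nonzero $|\beta_j|/\sigma$ be bounded away from 0 and $\infty$, and let $s\log n/n\to c<\infty$. Then*

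$$\mathrm P(\hat S=T)\to\begin{cases}1&\text{if }1/4<c<1/(2\gamma),\\0&\text{if }c<\min\{1/4,1/(2\gamma)\}\text{ or }c>1/(2\gamma).\end{cases}$$

*Proof.* Here $\kappa=\nu=1/\gamma$ and $\omega=2c\gamma$. The case $\omega>1$ is Theorem 4(ii), so let $\omega<1$. If $c>1/4$, then $\kappa^*\le1/(2\omega)<\nu$. If $c<1/4$ and $\nu\ge1/2$, then $\kappa^*\ge f(\nu)=2\nu(1-2c)>\nu$. If $\nu<1/2$, then $\kappa^*\ge f(1-\nu)>2\nu(1-\nu)>\nu$. ∎

The suggested consistency for $d\gg n$ is thus false for fixed $s$ and fixed coefficients, even though the path contains $T$. It is true in a window of larger sparsities, which is nonempty exactly when $\gamma<2$.

**Corollary 6 (Minimal penalty).** *Assume (C1)–(C3) with $\omega<1$, and let $a_n\ge0$ with $a_n/L\to a<\infty$. Minimize $n\log R_S+a_n|S|$ over the Lasso supports of size at most $n/2$. The probability of selecting $T$ tends to 1 if $a>\kappa^*$, and to 0 if $a<\kappa^*$.*

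## 4 Numerical examples

These examples evaluate (1). No new simulation is reported.

**Example 1: unit coefficients.** Let $d=n^{3/2}$, $\sigma=1$ and $s\sim0.3\,n/\log n$. Then $\omega=0.9$, $\kappa=2/3$ and $\kappa^*=5/9$. The LR criterion is consistent on the Lasso path, although its penalty is one third of what exhaustive search requires. With $s=10$ instead, its success probability tends to 0.

**Example 2: Tran's large-$d$ study.** That study has $d=300$ and ten coefficients equal to 10. The table sets the finite-sample values of our parameters beside the success rates he reported.

| $n$ | $\sigma$ | $\omega$ | $\kappa$ | $\kappa^*$ | Correct (%) |
|---|---|---|---|---|---|
| 100 | 1 | 1.14 | 1.61 | – | 30 |
| 100 | 3 | 1.14 | 1.23 | – | 18 |
| 200 | 1 | 0.57 | 1.74 | 0.88 | 86 |
| 200 | 3 | 0.57 | 1.35 | 0.88 | 58 |
| 500 | 1 | 0.23 | 1.90 | 1.54 | 100 |
| 500 | 3 | 0.23 | 1.51 | 1.54 | 80 |

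Every row has $\kappa<2$, so none lies in the range covered by all-subset arguments. The two poor rows have $\omega>1$, the next three have $\kappa>\kappa^*$, and the last lies just below the threshold. The comparison is only indicative, since $L$ is small and Tran's covariates are correlated.

## 5 Conclusions and outlook

Under the identifiability condition (B4), the LR criterion is consistent for general designs when $d\le g^{1/2-\delta}$ for some $\delta>0$. On the Lasso path of a standard Gaussian design, the exact exponent is $1/\kappa^*$, which exceeds $1/2$ when $s$ is of order $n/\log d$. We have not decided the boundary cases $\kappa=\kappa^*$ and $\omega=1$. The exact threshold for correlated designs also remains open.

## Appendix

Bounds containing $o(\cdot)$ or $O(\cdot)$ hold w.h.p., uniformly over the subsets and values of $\lambda$ under discussion. For matrices, $\|\cdot\|$ is the operator norm.

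### A.1 Proof of Theorem 2

By (B3), $s=o(n)$. Since $\|P_T\epsilon\|^2=O_{\mathrm P}(s)$, we have $R_T=(1+o(1))n\sigma^2$ and $\hat g=(1+o(1))g$. Also $1/(\hat g\rho_T)=1/\hat g+s/(n-s)=o(1)$. Lemma 1(b) therefore becomes

$$J_S-J_T\ge(1-o(1))\,n(1-R_S/R_T)-m\log\hat g.\tag{5}$$

We condition on $X$ and on $\|\epsilon\|$, and may assume $0<\|\epsilon\|^2\le2n$. The usual bound for spherical caps gives, for each unit vector $v$,

$$\mathrm P(|v^\top\epsilon|\ge x)\le2e^{-x^2/4}.\tag{6}$$

**Two tail bounds.** Let $F\subseteq T^c$ have size $1\le m\le n/2$. The ratio $R_{T\cup F}/R_T$ is stochastically at least $B\sim\mathrm{Beta}(a,m/2)$, where $a=(n-s-m)/2$. Raising the second parameter to $m$ only increases negative moments. So for $0<\eta<1$,

$$\mathrm EB^{-(1-\eta)a}\le\prod_{i=0}^{m-1}\frac{a+i}{\eta a+i}\le\eta^{-m}.$$

Markov's inequality gives

$$\mathrm P\{(n-s-m)\log(R_T/R_{T\cup F})\ge x\}\le\eta^{-m}e^{-(1-\eta)x/2}.\tag{7}$$

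Next let $2\le k<n$, $p=n-k$ and $x>0$. If $G_S\ge x$, then $R_S\le\sigma^2\|\epsilon\|^2e^{-x/p}$. A fixed $p$-dimensional projection of $\epsilon/\|\epsilon\|$ then lies in a fixed ball of radius $e^{-x/(2p)}$. The density of this projection is at most $\Gamma(n/2)/\{\pi^{p/2}\Gamma(k/2)\}$. Hence

$$\mathrm P(G_S\ge x)\le\frac{\Gamma(n/2)\,e^{-x/2}}{\Gamma(k/2)\Gamma(p/2+1)}\le e^{n-x/2}.\tag{8}$$

For the last step, restricting the beta integral to $[0,1/2]$ bounds the gamma ratio by $2^{n/2}$.

Take $x=m\{2\log(d/m)+\delta\ell\}$ with any fixed $\delta>0$. For $m\le n/2$, sum (7) with $\eta=1/\ell$ over at most $(ed/m)^m$ sets $F$. The sum is at most $\{e^2\ell e^{-\delta(\ell-1)/2}\}^m$. For $m>n/2$, sum (8) over at most $2^s(ed/m)^m$ sets $S$. The sum is at most $e^{5m-\delta m\ell/2}$. Both bounds add up to $o(1)$ over $m$.

Now $R_S\ge R_{T\cup S}$, and $n-k=(1+o(1))(n-s-m)$ for $m\le n/2$. We conclude that

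$$G_S\le m\{2\log(d/m)+o(\ell)\}\quad\text{for }s<k<n,\tag{9}$$

$$n\log(R_T/R_{T\cup S})\le4m\ell\quad\text{for }m\le n/4.\tag{10}$$

**No underestimation.** We show, using only (B2)–(B4), that for fixed integers $M,K\ge2$, w.h.p.

$$n\log(R_S/R_T)\ge Kr\ell\ \text{ and }\ J_S<J_T\qquad\text{whenever }r\ge1,\ m\le Mr.\tag{11}$$

For each $r$ there are at most $e^{(M+1)r\ell}$ such sets. Let $v_S$ be the unit vector along $(I-P_S)X\beta$. By (6), w.h.p. $(v_S^\top\epsilon)^2\le4(M+2)r\ell$ for all of them, and this is $o(\Delta_S)$ by (B4). Since $v_S$ lies in the range of $P_{T\cup S}-P_S$,

$$R_S-R_{T\cup S}\ge(v_S^\top y)^2\ge\sigma^2\Delta_S/4.$$

Together with $R_{T\cup S}\le2n\sigma^2$ and (10), this gives

$$n\log(R_S/R_T)\ge\tfrac n8\log(1+\Delta_S/n)-4Mr\ell.$$

The first part of (11) now follows from (B4).

In particular $\rho_S\ge\rho':=\rho_Te^{2r\ell/n}$. Assumption (B4) for $S=\emptyset$ implies $g/\ell\to\infty$. Since $r\ell=O(n)$,

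$$\frac{\rho'-\rho_T}{1-\rho_T}=O\Big(\frac{r\ell}n\Big)\frac{n-s}{s\hat g}=o(r/s).$$

If $J(k,\rho')=0$, then $J_S<J_T$. Otherwise (4), with $-r\le k-s\le Mr$ and $k\le(M+1)s$, yields

$$J_S-J_T\le-(2-o(1))r\ell+O(r)+r\log\hat g<0.$$

**No overestimation.** Choose $M$ with $2\limsup\log d/\log g<1-1/M$. Every $S\ne T$ not covered by (11) has $m>Mr$, so $k-s>(1-1/M)m$. If $k=n$, then $J_S=0<J_T$. Otherwise $k/s\le2m$ gives

$$(k-s)\log\frac{s\hat g}{ek}\ge(1-1/M)\,m\log\hat g-m\log(2em).$$

This exceeds the bound (9) for large $n$. Lemma 1(a) and (B1) finish the proof. ∎

### A.2 Preliminaries on the Lasso path

Assume (C1)–(C3). Multiplying $X$ and $\epsilon$ by an independent uniform orthogonal matrix changes neither the path nor any $R_S$. It preserves (C1) and makes $\epsilon$ spherically symmetric, so we may assume (B2). Assumption (B3) is immediate, with $\ell=O(L)$.

To verify (B4), note that $\Delta_S$ is distributed as $\|\beta_{T\setminus S}\|^2\chi^2_{n-k}/\sigma^2$, and that only $e^{O(n)}$ sets are involved. For $c<1$ we have $\mathrm P(\chi_p^2\le cp)\le(ec)^{p/2}$. So for a small constant $c>0$, w.h.p. $\Delta_S\ge cnr\beta_{\min}^2/\sigma^2$ for all these sets. The quantity in (B4) is then at least $t^{-1}\log(1+A_nt)$, where $t=r\ell/n=O(1)$ and $A_n=cn\beta_{\min}^2/(\sigma^2\ell)\to\infty$. This function decreases in $t$, so (B4) holds. Thus (5)–(11) are available.

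We use two published facts.

- If $p\le n$, then with probability at least $1-2e^{-t^2/2}$ all singular values of an $n\times p$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt n$ (Davidson and Szarek, 2001, Theorem II.13).
- For a design with a joint density, almost surely the Lasso solution is unique for every $\lambda>0$, is continuous and piecewise linear in $\lambda$, and has linearly independent active columns (Tibshirani, 2013).

By the first fact, all $\|X_j\|$ and all singular values of $X_T$ are $(1+o(1))\sqrt n$.

The dual point $\theta_\lambda=(y-X\hat\beta_\lambda)/\lambda$ is the projection of $y/\lambda$ onto $\{\theta:\|X^\top\theta\|_\infty\le1\}$. It satisfies $X_j^\top\theta_\lambda=\operatorname{sign}\hat\beta_{\lambda,j}$ for $j\in S_\lambda$. For $\lambda<\lambda'$, adding the two projection inequalities gives

$$\lambda\|\theta_\lambda-\theta_{\lambda'}\|^2\le(\lambda'-\lambda)\,\theta_{\lambda'}^\top(\theta_\lambda-\theta_{\lambda'}).$$

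The inner product is therefore nonnegative, and

$$\|\theta_\lambda-\theta_{\lambda'}\|^2\le\|\theta_\lambda\|^2-\|\theta_{\lambda'}\|^2.\tag{12}$$

Let $\tilde\beta_\lambda$ and $\tilde\theta_\lambda$ be the solution and dual point of the Lasso restricted to $T$. They depend only on $(X_T,\epsilon)$, and $\tilde\theta_\lambda$ also satisfies (12). By the optimality conditions, $S_\lambda\subseteq T$ if and only if $|X_j^\top\tilde\theta_\lambda|\le1$ for all $j\notin T$. In that case the two solutions agree.

Let $b$ be the least squares estimate on $T$, and put

$$w=y-X_Tb,\qquad z=\operatorname{sign}\beta_T,\qquad H=(X_T^\top X_T)^{-1},\qquad u=X_THz.$$

Then $u\perp w$, $\|w\|^2=R_T$ and $\|u\|^2=(\omega+o(1))/(2L)$. By (6), $\|b-\beta_T\|_\infty=O(\sigma\sqrt{L/n})=o(\beta_{\min})$.

Block inversion gives $(Hz)_j=H_{jj}(z_j-X_j^\top u_{-j})$, where $u_{-j}$ is defined like $u$ from $T\setminus\{j\}$. The vector $u_{-j}$ is independent of $X_j$, and $\|u_{-j}\|^2=O(s/n)=O(1/L)$. A Gaussian union bound therefore gives $\|Hz\|_\infty=O(1/n)$.

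Fix a deterministic $\lambda_0$ with $\sigma\sqrt{nL}\ll\lambda_0\ll n\beta_{\min}$. W.h.p. $b-\lambda Hz$ has sign vector $z$ for all $\lambda\le\lambda_0$, and

$$\tilde\beta_\lambda=b-\lambda Hz,\qquad\tilde\theta_\lambda=u+w/\lambda,\qquad|b_j|\le2|\tilde\beta_{\lambda,j}|\quad(j\in T,\ \lambda\le\lambda_0).\tag{13}$$

Moreover, $\|\tilde\theta_{\lambda_0}\|^2=(\omega+o(1))/(2L)$ and $\|y\|/\lambda_0\le d^{O(1)}$.

### A.3 Proof of Lemma 3

**Step 1: part (a).** Condition on $(X_T,\epsilon)$. Fix $\omega'\in(\omega,1)$ and put $\varrho^2=\omega'/(2L)$. Consider the curve $\vartheta(t)=\tilde\theta_{1/t}$ for $0\le t\le1/\lambda_0$, with $\vartheta(0)=0$. By (12), $\|\vartheta(t)\|\le\varrho$.

On a linear piece with active set $A$, the point $\vartheta(t)$ is $t(I-P_A)y$ plus a constant vector in the span of $X_A$. Hence $\|\vartheta'(t)\|\le\min(\|y\|,\varrho/t)$. The length of the curve is at most

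$$\varrho\{1+\log_+(\|y\|/(\varrho\lambda_0))\}=O(\sqrt L).$$

For $j\notin T$ and $c=\varrho^{-2}$, integration along the curve and Gaussian tilting give

$$\mathrm E\sup_te^{cX_j^\top\vartheta(t)}\le1+c\int\mathrm E\big[|X_j^\top\vartheta'|e^{cX_j^\top\vartheta}\big]dt\le1+c(1+c\varrho)e^{c/2}\int\|\vartheta'\|\,dt.$$

By Markov's inequality, $\mathrm P(\sup_t|X_j^\top\vartheta(t)|\ge1)=O(L^2d^{-1/\omega'})=o(1/d)$. So w.h.p. all constraints outside $T$ hold strictly for $\lambda\ge\lambda_0$. With (13), this proves (a).

**Step 2: four uniform estimates.** Let $E$ be the plane spanned by $u$ and $w$. For $j\notin T$, let $W_j$ be the length of the projection of $X_j$ onto $E$, and let $Z_j=X_j^\top w/\|w\|$. Given $(X_T,\epsilon)$, these projections are independent standard Gaussian vectors in $E$. Put

$$q_i=\sqrt{2\log(d/i)},\qquad q=\sqrt{2(1-\nu)_+L}.$$

The following hold w.h.p., uniformly in $i\le d-s$, where $j$ ranges over $T^c$.

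- **(F1)** The $i$-th largest $W_j^2$ is at most $q_i^2+o(L)$. Hence $\sum_{j\in F}W_j^2\le m\{q_m^2+o(L)\}$ for $|F|=m$.
- **(F2)** For all unit $v\in E$, the $i$-th largest $|X_j^\top v|$ is at least $q_i-o(\sqrt L)$.
- **(F3)** For $F\subseteq T^c$ of size $1\le m\le n-s$, the singular values of $X_{T\cup F}$ lie within $\sqrt s+3\sqrt{mL}$ of $\sqrt n$.
- **(F4)** If $\nu<1$, every $\theta$ with $\|X^\top\theta\|_\infty\le1$ has $\|\theta\|\le(1+o(1))/q$.

For (F1), the probability that $i$ of the $W_j^2$ exceed $q_i^2+x$ is at most $\binom di(i/d)^ie^{-ix/2}\le e^{i(1-x/2)}$. Take $x=\sqrt L$. The second claim uses $\sum_{i\le m}(q_i^2-q_m^2)\le2m$.

For (F2), fix $\delta>0$, a unit $v\in E$, and $i$ with $q_i>\delta\sqrt L$. The number of $j$ with $|X_j^\top v|\ge q_i-\delta\sqrt L$ is binomial, with mean at least a constant times $i\,d^{\delta^2/2}/\sqrt L$. For large $n$, it is below $i$ with probability at most $\exp(-i\,d^{\delta^2/3})$. Sum over $i$ and over a finite $\delta$-net of the unit circle. By (F1), passing from the net to the circle costs at most $2\delta\sqrt L$.

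For (F3), take $t=2\sqrt{mL}$ in the singular value bound and sum over $F$.

Estimate (F4) is a known property of random polytopes, going back to Gluskin (1989). To prove it, fix $\delta\in(0,1)$ and a unit $v\in\mathbb R^n$. For some $c>0$,

$$\mathrm P\Big\{\max_{j\notin T}|X_j^\top v|\le(1-\delta)q\Big\}\le\exp\{-d^{1-(1-\delta)^2(1-\nu)-o(1)}\}\le e^{-nd^c}.$$

Sum over an $n^{-1/2}$-net of the sphere with at most $(3\sqrt n)^n$ points. Passing to the whole sphere costs at most $2=o(q)$.

**Step 3: few false covariates.** Let $m_1=\lfloor n/(1000L)\rfloor$. Call $F\subseteq T^c$ *admissible at* $\lambda$ if it contains $S_\lambda\setminus T$ and $|X_j^\top\theta_\lambda|=1$ for all $j\in F$. For $\lambda\le\lambda_0$, put $\tau_\lambda=1/\|\tilde\theta_\lambda\|$ and $v_\lambda=\tau_\lambda\tilde\theta_\lambda$. By (13), $v_\lambda$ is a unit vector in $E$.

Let $F$ be admissible at $\lambda\le\lambda_0$, with size $1\le m\le m_1$. We claim that $(\tau,v)=(\tau_\lambda,v_\lambda)$ satisfies

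$$\tau\ge q_m-o(\sqrt L),\qquad\|\tau\theta_\lambda-v\|=o\big(\sqrt{mL/n}\big).\tag{14}$$

The difference $h=\hat\beta_\lambda-\tilde\beta_\lambda$ is supported on $T\cup F$, and $Xh=\lambda(\tilde\theta_\lambda-\theta_\lambda)$. Put $\xi_j=X_j^\top v$. Then

$$\|Xh\|\,\|v-\tau\theta_\lambda\|=\sum_jh_jX_j^\top(v-\tau\theta_\lambda)\le\sum_{j\in F}|h_j|(|\xi_j|-\tau)_+.$$

Here the terms with $j\in T$ are nonpositive, because the subdifferential of $|\cdot|$ is monotone. For $j\in F$ we used $h_jX_j^\top\theta_\lambda=|h_j|$.

For sets of size at most $4m_1$, the singular values in (F3) lie between $0.8\sqrt n$ and $1.2\sqrt n$. Apply the Cauchy–Schwarz inequality, then (F1) with $\sum_{i\le m}(q_i-q_m)^2\le2m$. This gives

$$0.8\sqrt n\,\|v-\tau\theta_\lambda\|\le\|(|\xi_F|-\tau)_+\|\le\sqrt m\{(q_m-\tau)_++o(\sqrt L)\}.\tag{15}$$

It remains to show that $(q_m-\tau)_+=o(\sqrt L)$. If $4m>d-s$, then $q_m=O(1)$ and this is clear. Otherwise let $B\subseteq T^c$ index the $4m$ largest $|\xi_j|$. We have $|X_j^\top\tau\theta_\lambda|\le\tau$ and $q_{4m}=q_m-O(1)$. So (F2), (F3) and (15) give

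$$2\sqrt m\{(q_m-\tau)_+-o(\sqrt L)\}\le\|X_B^\top(v-\tau\theta_\lambda)\|\le1.5\sqrt m\{(q_m-\tau)_++o(\sqrt L)\}.$$

Since $2>1.5$, the claim follows.

**Step 4: consequences of (14).** Let $F$ be admissible at $\lambda$, with size $1\le m\le Mn/L$. Suppose that (14) holds with $(\tau,v)=(\tau_{\lambda'},v_{\lambda'})$ for some $\lambda'\le\lambda_0$. Since $\|X_F^\top\theta_\lambda\|=\sqrt m$ and $\|X_F\|=O(\sqrt n)$,

$$\|X_F^\top v\|=\sqrt m\{\tau+o(\sqrt L)\}.$$

Let $v^\perp$ complete $v$ to an orthonormal basis of $E$. By (F1),

$$\|X_F^\top v\|^2+\|X_F^\top v^\perp\|^2=\sum_{j\in F}W_j^2\le m\{q_m^2+o(L)\}.$$

With the lower bound on $\tau$ in (14), this forces

$$\tau=q_m+o(\sqrt L),\qquad\|X_F^\top v^\perp\|^2=o(mL).\tag{16}$$

By (13), the angle $\phi$ between $w$ and $v$ satisfies

$$\cos^2\phi=1-\tau^2\|u\|^2=1-\omega x_m+o(1).$$

Expanding $w/\|w\|$ in the basis $(v,v^\perp)$, we obtain

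$$\sum_{j\in F}W_j^2=m\{q_m^2+o(L)\},\qquad\|Z_F\|^2=mL\{f(x_m)+o(1)\}.\tag{17}$$

**Step 5: the range $m_1<m\le Mn/L$.** Suppose that some $m_\lambda$ exceeds $m_1$, and let $\lambda_1=\sup\{\lambda:m_\lambda>m_1\}$. By (a), $\lambda_1\le\lambda_0$. Continuity of the path shows that $m_{\lambda_1}\le m_1$, and that more than $m_1$ constraints outside $T$ are tight at $\lambda_1$. Some set of size exactly $m_1$ is therefore admissible at $\lambda_1$. Steps 3 and 4 give

$$\tau_{\lambda_1}=q+o(\sqrt L),\qquad\|\tau_{\lambda_1}\theta_{\lambda_1}-v_{\lambda_1}\|=o(1).\tag{18}$$

Let $\nu<1$. Then (18) shows that $\|\theta_{\lambda_1}\|=(1+o(1))/q$, which is asymptotically the largest norm allowed by (F4). By (12),

$$\sup_{\lambda<\lambda_1}\tau_{\lambda_1}\|\theta_\lambda-\theta_{\lambda_1}\|=o(1).$$

Thus (14) holds with $(\tau_{\lambda_1},v_{\lambda_1})$ whenever $m_1<m_\lambda\le Mn/L$, and Step 4 gives (17).

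If $\nu\ge1$, then $q_m^2=o(L)$ for $m>m_1$, and (17) follows directly from (F1). In all cases, (17) holds for $F=S_\lambda\setminus T$ whenever $1\le m_\lambda\le Mn/L$.

**Step 6: part (b).** Condition on $X_T$, $\epsilon$ and the projections of all columns onto $E$. For a fixed $F$, let $V$ represent the projection of $X_F$ onto the orthogonal complement of $\operatorname{span}(X_T,w)$. It is an $(n-s-1)\times m$ standard Gaussian matrix. Then

$$\frac{R_T}{R_{T\cup F}}=\Big[\min_c\{(1-Z_F^\top c)^2+\|Vc\|^2\}\Big]^{-1}=1+Z_F^\top(V^\top V)^{-1}Z_F=1+\frac{\|Z_F\|^2}{Q_F}.$$

By rotation invariance of $V$, the variable $Q_F$ is conditionally $\chi^2_{n-s-m}$.

For $\delta>0$, let $\mathcal F_\delta$ be the family of sets $F$ with $1\le m\le Mn/L$ and $\sum_{j\in F}W_j^2\ge m(q_m^2-\delta L)$. It is determined by the conditioning variables. The bound $\mathrm P(\chi^2_{2m}\ge x)\le L^me^{-(1-1/L)x/2}$ gives, for large $n$,

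$$\mathrm E|\mathcal F_\delta|\le\sum_{m\le Mn/L}(e^2L\,d^{\delta/2})^m\le ne^{\delta Mn}.$$

For each $\eta>0$ there is a $c_\eta>0$ such that, conditionally, $\mathrm P(|Q_F/n-1|>\eta)\le2e^{-c_\eta n}$. Choose $\delta<c_\eta/M$. Then w.h.p. $|Q_F/n-1|\le\eta$ throughout $\mathcal F_\delta$. By the first part of (17), this family w.h.p. contains every set $S_\lambda\setminus T$ under consideration. The second part of (17) now proves (b).

**Step 7: part (c).** Fix $\delta\in(0,1)$. W.h.p. every $F=S_\lambda\setminus T$ satisfies

$$\|X_F\|\ge(1-\delta)q\sqrt m.\tag{19}$$

This is trivial if $\nu\ge1$. Otherwise it follows from $\|X_F^\top\theta_\lambda\|=\sqrt m$ and (F4).

For a fixed $F$ with $Mn/L<m\le n$, the probability of (19) is at most

$$2\exp\{-\tfrac12((1-\delta)q\sqrt m-2\sqrt n)_+^2\}\le2\exp[-mL\{(1-\nu)_+-2\delta-3/\sqrt M\}].$$

At most $2^s\exp[mL\{(1-\nu)_++o(1)\}]$ sets $S$ have this value of $m$. The event (19) depends only on $X$, while (8) holds conditionally on $X$. Also $s+n\le2mL/M$. So the probability that some $S$ with $m>Mn/L$ and $k<n$ satisfies both (19) and $G_S\ge\eta mL$ is at most

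$$\sum_{m>Mn/L}2\exp[mL\{2\delta+3/\sqrt M+2/M-\eta/2+o(1)\}].$$

This tends to 0 when $\delta$ is small and $M$ is large.

**Step 8: part (d).** By continuity of $f$, we can choose $x$ with $f(x)>c$ such that either $x=1$ or $(1-\nu)_+<x<1$. We first find $\lambda\le\lambda_0$ for which $m=m_\lambda$ satisfies

$$1\le m=o(n/L),\qquad x_m=x+o(1).\tag{20}$$

Let $x=1$. For $j\notin T$, the function $|X_j^\top(u+tw)|$ is below 1 at $t=1/\lambda_0$, by Step 1. It first reaches 1 afterwards at

$$t_j=\{1-\operatorname{sign}(X_j^\top w)X_j^\top u\}/|X_j^\top w|.$$

Given $(X_T,\epsilon)$, these variables are independent with continuous laws, so their minimum $t^*$ is attained once. At $\lambda=1/t^*$ we have $\theta_\lambda=\tilde\theta_\lambda$, with exactly one tight constraint outside $T$. For slightly smaller $\lambda$, the other constraints remain slack at $\theta_\lambda$, while $\tilde\theta_\lambda$ is infeasible. Hence $m_\lambda=1$.

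Let $x<1$. As $\lambda$ decreases from $\lambda_0$ to 0, $\|\tilde\theta_\lambda\|^2$ increases continuously from $(\omega+o(1))/(2L)$ to $\infty$. Choose $\lambda$ with $\tau_\lambda^2=2xL$. By (F2) with $i=1$, the point $\tilde\theta_\lambda$ is infeasible, so $m_\lambda\ge1$. If $m_\lambda>m_1$, then $\tau_\lambda\le\tau_{\lambda_1}$, which contradicts (18). So Step 3 applies, and (16) gives $m_\lambda=d^{1-x+o(1)}$. Since $1-x<\nu$, (20) follows.

Some true covariates may be inactive at this $\lambda$. Put $D=T\setminus S_\lambda$ and $F=S_\lambda\setminus T$. By (13), $|b_j|\le2|h_j|$ for $j\in D$. Also $\lambda/\tau_\lambda=\|w\|/\cos\phi=O(\|w\|)$, because $\omega<1$. So (F3) and (14) give

$$\|X_Db_D\|=O(\|Xh\|)=o\big(\|w\|\sqrt{mL/n}\big).$$

Fit $S_\lambda$ with the coefficients $b$ on $T\setminus D$ and $\zeta=\|w\|Z_F/n$ on $F$. The residual is $w+X_Db_D-X_F\zeta$, so

$$R_{S_\lambda}\le\|w\|^2-2\|w\|^2\|Z_F\|^2/n+\|X_Db_D-X_F\zeta\|^2.$$

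By (F3) and (20), $\|X_F\zeta\|^2=(1+o(1))\|w\|^2\|Z_F\|^2/n$. With (17), we obtain $n(1-R_{S_\lambda}/R_T)\ge mL\{f(x)-o(1)\}$. ∎

### A.4 Proof of Theorem 4 and Corollary 6

**Above the threshold.** Let $\omega<1$ and $\kappa>\kappa^*$. By Lemma 3(a), (B1) holds. If $\omega=0$, then $\kappa^*=2$ and Theorem 2 applies.

If $\omega>0$, choose an integer $M_0\ge2$ with $(1-1/M_0)\kappa>\kappa^*$. By (11), and because saturated models have $J_S=0$, only supports with $m>M_0r$ and $k<n$ remain. Apply Lemma 3(c) with $\eta=\kappa^*/2$, and Lemma 3(b) with the resulting $M$. Since $(1-\nu)_+-o(1)\le x_m\le1$, all these supports satisfy

$$G_S\le mL(\kappa^*+o(1)).$$

On the other hand $k/s\le n/s=O(L)$, so

$$(k-s)\log\{s\hat g/(ek)\}\ge(1-1/M_0)\,mL(\kappa-o(1)).$$

Lemma 1(a) gives $J_S<J_T$.

**Below the threshold.** Let $\kappa<c<\kappa^*$. By (5), the support in Lemma 3(d) satisfies $J_S-J_T\ge mL(c-\kappa-o(1))>0$. This proves (i).

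**The case $\omega>1$.** If $S_\lambda=T$, then $\|X_T^\top\tilde\theta_\lambda\|^2=s$. Hence $P_T\tilde\theta_\lambda$ belongs to

$$\mathcal C=\{P_T\tilde\theta_\lambda:\ \lambda>0,\ \|P_T\tilde\theta_\lambda\|^2\ge s/\|X_T\|^2\},$$

where $s/\|X_T\|^2=(\omega+o(1))/(2L)$. The map $t\mapsto P_T\tilde\theta_{1/t}$ is $\|y\|$-Lipschitz, and it is constant for $t\ge1/\lambda_0$ by (13). So $\mathcal C$ contains a $(1/n)$-net of size $d^{O(1)}$ that depends only on $(X_T,\epsilon)$.

Fix $c\in(1,\sqrt\omega)$ and a net point $v$. Since $v\perp w$, each $j\notin T$ independently satisfies $X_j^\top v>c$ and $X_j^\top w>0$ with probability at least $d^{-c^2/\omega-o(1)}$. The probability that no $j$ does so is at most $\exp(-d^{1-c^2/\omega-o(1)})$. Thus w.h.p. every net point has such a $j$.

Now $\tilde\theta_\lambda=P_T\tilde\theta_\lambda+w/\lambda$. If $S_\lambda=T$, some $j\notin T$ would have $X_j^\top\tilde\theta_\lambda>c-2/\sqrt n>1$, which is a contradiction. This proves (ii).

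**Exhaustive search.** For $\kappa>2$, apply Theorem 2. For $\kappa<2$, let $j\notin T$ maximize $Z_j^2$, so that $Z_j^2=(2+o(1))L$. Then

$$n(1-R_{T\cup\{j\}}/R_T)\ge nZ_j^2/\|X_j\|^2=(2+o(1))L.$$

By (5), $J_{T\cup\{j\}}>J_T$. This proves (iii).

**Corollary 6.** Let $a>\kappa^*$, and choose an integer $M_0\ge2$ with $(1-1/M_0)a>\kappa^*$. A support $S\ne T$ with $m\le M_0r$ saves at most $ra_n$ in penalty, so it loses to $T$ by (11) with $K>a$. For the other supports of size at most $n/2$, we have $n\log(R_T/R_S)\le2G_S$. Lemma 3(b), and Lemma 3(c) with $\eta=\kappa^*/2$, then give

$$n\log(R_T/R_S)\le mL(\kappa^*+o(1))<a_n(k-s).$$

If $a<\kappa^*$, the support in Lemma 3(d) with $c\in(a,\kappa^*)$ beats $T$. ∎

## References

Chen J. and Chen Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. *Biometrika*, 95, 759–771.

Davidson K. R. and Szarek S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366. North-Holland.

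Fan Y. and Tang C. Y. (2013). Tuning parameter selection in high dimensional penalized likelihood. *Journal of the Royal Statistical Society, Series B*, 75, 531–552.

Gluskin E. D. (1989). Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Mathematics of the USSR-Sbornik*, 64, 85–96.

Hutter M. (2007). The loss rank principle for model selection. In *Proc. 20th Annual Conference on Learning Theory*, 589–603. Springer.

Hutter M. and Tran M. N. (2010). Model selection with the loss rank principle. *Computational Statistics and Data Analysis*, 54, 1288–1306.

Kim Y., Kwon S. and Choi H. (2012). Consistent model selection criteria on high dimensions. *Journal of Machine Learning Research*, 13, 1037–1057.

Liang F., Paulo R., Molina G., Clyde M. A. and Berger J. O. (2008). Mixtures of g priors for Bayesian variable selection. *Journal of the American Statistical Association*, 103, 410–423.

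Luo S. and Chen Z. (2011). Extended BIC for linear regression models with diverging number of relevant features and high or ultra-high feature spaces. arXiv:1107.2502.

Sepehri A. and Harris N. (2015). The accessible lasso models. arXiv:1501.02559.

Su W. J. (2018). When is the first spurious variable selected by sequential regression procedures? *Biometrika*, 105, 517–527.

Su W., Bogdan M. and Candès E. (2017). False discoveries occur early on the Lasso path. *The Annals of Statistics*, 45, 2133–2150.

Tibshirani R. (1996). Regression shrinkage and selection via the lasso. *Journal of the Royal Statistical Society, Series B*, 58, 267–288.

Tibshirani R. J. (2013). The lasso problem and uniqueness. *Electronic Journal of Statistics*, 7, 1456–1490.

Tran M. N. (2010). The loss rank criterion for variable selection in linear regression analysis. arXiv:1011.1373.

Wainwright M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, 55, 2183–2202.

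Wang H., Li B. and Leng C. (2009). Shrinkage tuning parameter selection with a diverging number of parameters. *Journal of the Royal Statistical Society, Series B*, 71, 671–683.

Wang L., Kim Y. and Li R. (2013). Calibrating nonconvex penalized regression in ultra-high dimension. *The Annals of Statistics*, 41, 2505–2536.

Zhang Y., Liu W. and Yang Y. (2026). A unified descriptive-complexity framework for model selection under correlated designs. arXiv:2608.26618.
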